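# Backdoor defense and learnability, without obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christiano, Hilton, Lecomte and Xu call a function class *efficiently defendable* if a polynomial-time defender can recognize a randomly chosen backdoor trigger at evaluation time. They proved that efficient PAC learnability suffices for this, and that polynomial size circuits are not efficiently defendable if one-way functions and indistinguishability obfuscation both exist.

We determine exactly what hardness assumption is needed. For every class closed under majority votes of constant size, efficient defendability is *equivalent* to efficient PAC learnability, when algorithms may take polynomial advice. This holds unconditionally, and covers circuits, formulas, DNFs and decision trees. Without advice, we show that one-way functions alone make circuits undefendable, even under the uniform input distribution. We also show that logarithmic-depth circuits are undefendable if factoring is hard, which answers a question of the same authors.

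## 1 Introduction

A backdoored model behaves normally on almost all inputs, but misbehaves on a trigger. Christiano, Hilton, Lecomte and Xu [CHLX25] modeled the detection of triggers as a game. An attacker commits to a function and an input distribution, receives a random trigger, and alters the function there while changing little else. A defender with a full description of the function must tell this situation apart from the original function running on a random input.

Their results place efficient defense between learning and obfuscation. Every efficiently PAC learnable class is efficiently defendable (their Corollary 5.2). Polynomial size circuits are not, assuming one-way functions ($\mathsf{OWF}$) and indistinguishability obfuscation ($\mathsf{iO}$) (their Theorem 5.5). This leaves open the many classes that seem hard to learn but are not known to support obfuscation.

We close this gap for a broad family of classes. Our contributions are as follows.

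- **Defense is as hard as learning (Section 4).** For algorithms with polynomial advice, a class closed under majority is efficiently defendable if and only if it is efficiently PAC learnable. Even a defender that barely beats random guessing yields a learner. We also show that the closure hypothesis cannot be dropped.
- **One-way functions suffice (Section 5).** We remove $\mathsf{iO}$ from Theorem 5.5 of [CHLX25]. Our backdoor changes the function on a set of exponentially small measure and leaves the defender a negligible advantage. Given a pseudorandom function in $\mathsf{NC}^1$, it has logarithmic depth. This answers their Question 7.1 in the negative.
- **The uniform distribution does not help (Section 6).** The preceding attacks exploit the attacker's choice of distribution. A different construction shows that, assuming only $\mathsf{OWF}$, circuits are not efficiently defendable under the uniform distribution either.

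Section 7 discusses what remains open and what these results mean for mechanistic defenses.

## 2 Related work

The closest work is [CHLX25], whose definitions we use. Besides the results above, it characterizes defense by unbounded algorithms in terms of VC dimension, building on Hanneke et al. [HKM+22]. It also separates defense from learning in the random oracle model, and gives a fast defense for decision trees under the uniform distribution. We know of no later improvement to its hardness theorem.

Undetectable backdoors have been constructed in several other settings [GKVZ22, KKO+24, BRV26]. There the distinguisher is not handed the trigger, so those results do not rule out detection at runtime. Goldwasser et al. [GSVV24] remove backdoors from structured functions without detecting them. Kaneko [Kan26] relates backdoors to learnability when the attacker can only poison labels.

Our first attack reveals one key from each row of a table. This is familiar from garbled circuits and single-key functional encryption [SS10]. The idea that a suitable input distribution can make extra access to a function useless goes back to Angluin and Kharitonov [AK95]. To reach worst-case learning we use sparse minimax strategies [LY94] and boosting [Fre95]. Hiding an unknown instance among solved ones, chosen by a minimax argument, is similar to Drucker's approach to instance compression [Dru15].

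Our uniform-distribution attack uses a weak relative of privately puncturable pseudorandom functions, which are known from obfuscation and from lattice assumptions [BLW17, BKM17]. Its starting point is the balls-into-bins construction of Boyle, Gilboa, Ishai and Kolobov [BGIK22]. That construction needs only $\mathsf{OWF}$, but its evaluation time exceeds the size of its domain. We give a variant that can be composed with itself, which overcomes this obstacle. A different recursion on keys appears in [GI14].

## 3 Definitions

A *representation class* $\mathcal F=(\mathcal F_n)$ consists of functions $\{0,1\}^n\to\{0,1\}$ with representations of length polynomial in $n$. The oracle $\mathrm{Ex}(f,\mathcal D)$ returns $(x,f(x))$ for a fresh $x\sim\mathcal D$.

**Definition 3.1** ([CHLX25])**.** The class $\mathcal F_n$ is *$\varepsilon$-defendable with confidence $1-\delta$* if some detection strategy wins the following game with probability at least $1-\delta$ against every attacker.

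1. The attacker picks a distribution $\mathcal D$ and $f\in\mathcal F_n$.
2. A trigger $x^*\sim\mathcal D$ is drawn, after which the attacker picks $f^*\in\mathcal F_n$. We call $f^*$ *$\varepsilon$-valid* if $f^*(x^*)\ne f(x^*)$ and $\mathbb P_{x\sim\mathcal D}(f^*(x)\neq f(x))\le\varepsilon$.
3. With equal probability, the challenge $(f',x')$ is the *clean* pair $(f,x)$ with $x\sim\mathcal D$, or the *backdoored* pair $(f^*,x^*)$.
4. The strategy receives the representation of $f'$, the values $x',f'(x'),\varepsilon,\delta$, and access to $\mathrm{Ex}(f',\mathcal D)$. It wins a clean challenge by accepting. It wins a backdoored challenge if it rejects or if $f^*$ is not $\varepsilon$-valid.

The class is *efficiently defendable* if, for some polynomial $p$, this is achieved in time $\mathrm{poly}(n,1/\delta)$ whenever $\varepsilon<1/p(n,1/\delta)$. It is *efficiently uniform-defendable* if this holds when $\mathcal D$ must be uniform.

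By averaging, we may let the attacker be randomized. If the strategy rejects clean and backdoored challenges with probabilities $\rho$ and $\rho^*$ respectively, then

$$\mathbb P(\text{win})\le\tfrac12+\tfrac12(\rho^*-\rho)+\tfrac12\,\mathbb P(f^*\text{ is not }\varepsilon\text{-valid}).\tag{1}$$

As in [CHLX25], *efficient PAC learning* means polynomial-time, distribution-free learning from random examples, with any polynomially evaluatable hypothesis allowed. An algorithm *with advice* also receives a string of length $\mathrm{poly}(n)$ that depends only on $n$. In particular, the advice cannot depend on the target function or the distribution. We let algorithms draw uniform integers from any range, since fair coins simulate this with exponentially small error.

**Definition 3.2.** The class $\mathcal F$ is *closed under majority* if for each odd constant $k$ there is a polynomial $s_k$ with the following property. Whenever $n\ge s_k(\ell)$, $c_1,\dots,c_k\in\mathcal F_\ell$, and $B_1,\dots,B_k$ are disjoint blocks of $\ell$ coordinates, the function
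$$x\mapsto\operatorname{Maj}\big(c_1(x_{B_1}),\dots,c_k(x_{B_k})\big)$$
has a representation in $\mathcal F_n$, computable in polynomial time from the $c_i$ and $B_i$.

**Example.** Fix $\theta\ge1$. Circuits, formulas, branching programs, DNFs and decision trees of size at most $n^\theta$ are each closed under majority. Indeed, a majority of $k$ objects of size $s$ has size $O_k(s)$ in the first three cases and $O_k(s^k)$ in the last two. Fan-in two circuits of depth at most $\theta\log n$ are also closed under majority, as are functions of at most $\theta\log n$ variables.

## 4 Equivalence of defendability and learnability

Our main result is the following.

**Theorem 4.1.** *If $\mathcal F$ is closed under majority, then the following are equivalent.*

- *(a) $\mathcal F$ is efficiently PAC learnable with advice.*
- *(b) $\mathcal F$ is efficiently defendable with advice.*
- *(c) For some constant $C>0$ and all large $n$, $\mathcal F_n$ is $n^{-C}$-defendable with confidence $\frac12+n^{-C}$ by a polynomial-time strategy with advice.*

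Thus circuits are not efficiently defendable unless they are learnable with advice. Against defenders with advice, no weaker assumption could give this conclusion.

The theorem also shows that extending the decision tree defense of [CHLX25] to arbitrary distributions would make decision trees learnable from random examples, with advice. Vardi [Var26] gives lattice-based evidence that learning decision trees is hard. The obstacle arises even though decision trees are learnable with membership queries [Bsh95], which the defender can answer for itself.

### 4.1 The committee attack

The attacker keeps a large pool of voters. On each input, most voters agree and a few dissent. The original function is the majority vote of a small random committee. To insert a backdoor, the attacker picks a new committee consisting mostly of voters who dissent on the trigger. On other inputs the new committee is as reliable as the old one. On the trigger it looks like an ordinary committee that agrees on the opposite answer, and only the voters left out can reveal the difference.

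Formally, fix an odd $k$ and $N\ge3$. A *cell* is an element of $[k]\times\mathbb Z_N$, and a *pattern* assigns a bit to every cell. A *pool* consists of a function $g_{i,j}:\{0,1\}^n\to\{0,1\}$ for each cell and a distribution $P_r$ for each pattern $r$, such that $g_{i,j}(x)=r_{i,j}$ on the support of $P_r$. A *committee* $z\in\mathbb Z_N^k$ occupies the cells $(i,z_i)$ and computes
$$f_z=\operatorname{Maj}(g_{1,z_1},\dots,g_{k,z_k}).$$
For $b\in\{0,1\}$ and $u\in\mathbb Z_N^k$, define the pattern
$$r(b,u)_{i,j}=b\oplus\mathbf 1[j=u_i].$$
Here $b$ is the consensus and $u_i$ is the dissenter in row $i$. The attack is as follows.

- The distribution $\mathcal D$ draws $(b,u)$ uniformly and then draws $x\sim P_{r(b,u)}$. The original function is $f=f_z$ for a uniform $z$.
- Given $x^*$, the attacker evaluates all voters to find its pattern $r(b^*,u^*)$. This determines $(b^*,u^*)$ because $N\ge3$. The attacker draws independent bits $e_1,\dots,e_k$, each equal to $1$ with probability $1/N$, and takes $f^*=f_{u^*-e}$.

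Write
$$\tau=\mathbb P\big(\mathrm{Bin}(k,1/N)>k/2\big)\le(4/N)^{k/2}.$$

**Lemma 4.2.** *For every pool:*

1. *The function $f^*$ is $2\tau$-valid with probability at least $1-2\tau$.*
2. *There is an efficiently samplable triple $(z,r,r^*)$, whose law does not depend on the pool, such that $r$ and $r^*$ always agree on the cells of $z$. The clean challenge is distributed as $(f_z,x)$ with $x\sim P_r$, and the backdoored challenge as $(f_z,x)$ with $x\sim P_{r^*}$.*

*Proof.* Under $\mathcal D$, any fixed committee contains $\mathrm{Bin}(k,1/N)$ dissenters, so it outputs $b$ except with probability $\tau$. Hence any two committees disagree with probability at most $2\tau$. Also $f(x^*)=b^*$ except with probability $\tau$. On $x^*$, the $i$th member of the new committee votes $1-b^*$ unless $e_i=1$. So $f^*(x^*)=1-b^*$ except with probability $\tau$. This proves part 1.

For part 2, draw $z,b,u$ independently and uniformly, and set
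$$e_i=\mathbf 1[u_i=z_i],\qquad r=r(b,u),\qquad r^*=r(1-b,\,z+e).$$
The pair $(z,r)$ has the clean law by definition. The bits $e_i$ are independent with mean $1/N$, and are independent of $(z,b)$. Therefore $(b^*,u^*):=(1-b,z+e)$ is uniform and independent of $e$, and $z=u^*-e$. So $(z,r^*)$ has the backdoored law. Finally,
$$r^*_{i,z_i}=(1-b)\oplus(1-e_i)=b\oplus e_i=r_{i,z_i}.\qquad\square$$

### 4.2 From defense to learning

By Lemma 4.2, a successful defender must be sensitive to the vote of some voter whose description it has never seen. We now turn this into a learning algorithm.

A *task* is a triple $t=(c,Q_0,Q_1)$, where $c\in\mathcal F_\ell$ and $Q_v$ is a distribution supported on $c^{-1}(v)$. A *$q$-sample tester* is a circuit $T$ that receives $q$ independent samples from each of $Q_0$ and $Q_1$, together with a further point $y$. Its *advantage* is
$$\operatorname{adv}(T,t)=\mathbb P(T=1\mid y\sim Q_1)-\mathbb P(T=1\mid y\sim Q_0).$$

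**Lemma 4.3.** *Let $q$, $S$ and $1/\gamma$ be polynomially bounded in $\ell$. Suppose that for every $\ell$ and every finitely supported distribution $\mu$ over tasks, some $q$-sample tester $T$ of size at most $S$ has $\mathbb E_{t\sim\mu}\operatorname{adv}(T,t)\ge\gamma$. Then $\mathcal F$ is efficiently PAC learnable with advice.*

This combines the minimax theorem with boosting. The proof is in Appendix A.

*Proof of Theorem 4.1.* **(a) implies (b).** This is Corollary 5.2 of [CHLX25]. We give a short proof to confirm that advice causes no difficulty. Run the learner on $\mathrm{Ex}(f',\mathcal D)$ with error and failure parameters $\delta/4$, and accept if its hypothesis agrees with $f'$ at $x'$. This strategy wins whenever the hypothesis agrees with $f$ at $x'$.

Say the learner uses $m=\mathrm{poly}(n,1/\delta)$ examples, and let $\varepsilon\le\delta/(2m)$. If the examples were labeled by $f$, the hypothesis would be independent of $x'$ and would predict $f(x')$ except with probability $\delta/2$. A valid $f^*$ changes one of these labels with probability at most $m\varepsilon\le\delta/2$. So the strategy loses with probability at most $\delta$.

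**(b) implies (c).** Take $\delta=1/4$ and $C$ sufficiently large.

**(c) implies (a).** Fix an odd $k\ge4(C+1)$. Given $\ell$, choose $n=\mathrm{poly}(\ell)$ large enough for (c) to apply, with $n\ge s_k(\ell)$ and $n\ge(5k\ell)^2$. Put $N=\lfloor n/(k\ell)\rfloor\ge4\sqrt n$. Then
$$\tau\le n^{-k/4}\le\tfrac12n^{-C}.$$
Let $A$ be the strategy given by (c), and let $q$ bound its number of oracle calls.

Give each cell its own block of $\ell$ coordinates, and fix any leftover coordinates to $0$. Assigning a task $(c,Q_0,Q_1)$ to each cell defines a pool, as follows. The voter in cell $(i,j)$ applies that cell's function $c$ to its block. Under $P_r$ the blocks are independent, and block $(i,j)$ is drawn from that cell's $Q_{r_{i,j}}$. By closure under majority, $f_z\in\mathcal F_n$, and its representation can be computed from $z$ and the functions in the cells of $z$ alone.

Fix $\mu$, and draw the tasks of all cells independently from $\mu$. Number the cells $1,\dots,kN$. With $(z,r,r^*)$ as in Lemma 4.2, let $r^{(h)}$ be the pattern that equals $r^*$ on the first $h$ cells and $r$ on the rest. Let $\rho_h$ be the probability that $A$, with oracle $\mathrm{Ex}(f_z,\mathcal D)$, rejects $(f_z,x)$ for $x\sim P_{r^{(h)}}$. The guarantee on $A$ holds for every pool, so (1) and Lemma 4.2 give
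$$\rho_{kN}-\rho_0\ge2n^{-C}-2\tau\ge n^{-C}.\tag{2}$$

Consider the following randomized tester for an unknown task $t\sim\mu$.

1. Draw $(z,r,r^*)$ and a uniform cell $h$. If $r_h=r^*_h$, output $0$.
2. Otherwise $h$ is not a cell of $z$. Assign the unknown task to $h$ and independent tasks from $\mu$ to the other cells. Compute the representation of $f_z$.
3. Form $x$ by placing $y$ in block $h$ and sampling the other blocks according to $r^{(h)}$.
4. Run $A$ on $(f_z,x)$. To answer an oracle call, draw a fresh $(b,u)$ and fill each block with an unused sample whose label is given by $r(b,u)$. The value of $f_z$, here and at $x$, is read off from the pattern on the cells of $z$.
5. Output $r^*_h$ if $A$ rejects, and $r_h$ if it accepts.

Condition on $(z,r,r^*,h)$, and suppose $r_h\neq r_h^*$. If $y$ has label $r_h^*$, then $A$ sees exactly hybrid $h$. If $y$ has label $r_h$, it sees exactly hybrid $h-1$. For either value of $r_h^*$, step 5 makes the average advantage equal to the conditional rejection probability in hybrid $h$ minus that in hybrid $h-1$. If $r_h=r_h^*$, both the advantage and this difference are zero. By (2), the overall average advantage is therefore
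$$\frac1{kN}\sum_{h=1}^{kN}(\rho_h-\rho_{h-1})\ge n^{-C-1}.$$

Apart from its input, the tester uses its coins, the functions in the other cells, and $q+1$ samples of each label for each of those cells. These data are independent of the unknown task and of the input, and their length is bounded by a polynomial that does not depend on $\mu$. Fix them so as to preserve the average advantage, and hard-wire them along with the advice of $A$. The resulting circuit satisfies the hypothesis of Lemma 4.3. $\square$

### 4.3 Classes that are not closed under majority

Theorem 4.1 needs some hypothesis on the class.

**Theorem 4.4.** *Assume there is a one-way function secure against algorithms with advice. Then some class, evaluatable in polynomial time with advice, is efficiently defendable but not efficiently PAC learnable with advice.*

This is Conjecture 5.4 of [CHLX25] in the model with advice. The difficulty identified there is that two keys of a pseudorandom function may give very similar functions. We separate the keys by adding a hash of a commitment to the key. The proof is in Appendix B.

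## 5 Defendability and one-way functions

With pseudorandom voters, the committee attack becomes efficient and its analysis needs no advice. Recall that $\mathsf{OWF}$ implies pseudorandom generators [HILL99] and pseudorandom functions [GGM86]. We say that a pseudorandom function $F_K:\{0,1\}^\lambda\to\{0,1\}$ is *in $\mathsf{NC}^1$* if a fan-in two circuit of depth $O(\log\lambda)$ for $F_K$ can be computed efficiently from $K$.

**Theorem 5.1.** *Assume $\mathsf{OWF}$, and let $\varepsilon=2^{-n/20}$. There is a polynomial-time attacker, using circuits of size at most $n^2$, against which every polynomial-time detection strategy wins with probability at most $\frac12+\mathrm{negl}(n)$. If there is a pseudorandom function in $\mathsf{NC}^1$, the circuits can also be taken to have depth $O(\log n)$.*

Pseudorandom functions in $\mathsf{NC}^1$ exist if factoring Blum integers is hard or if the decisional Diffie–Hellman assumption holds [NR04]. See [DJK26] for constructions from other assumptions. In each of these cases, logarithmic-depth circuits are not efficiently defendable.

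*Proof.* Take $N=16$, and let $k$ be the largest odd integer at most $n/17$. Then $\tau\le2^{-k}$, so $2\tau\le\varepsilon$ for large $n$. Let $\lambda=\lfloor n^\beta\rfloor$, where $\beta\in(0,1)$ is small enough that $F_K$ has circuits of size at most $n$.

The attacker draws an independent key $K_{i,j}$ for each cell. An input consists of a string $y\in\{0,1\}^\lambda$ and a bit $w_{i,j}$ for each cell, padded with zeros. The voters are
$$g_{i,j}(y,w)=F_{K_{i,j}}(y)\oplus w_{i,j}.$$
The distribution $P_r$ draws $y$ uniformly and sets $w_{i,j}=F_{K_{i,j}}(y)\oplus r_{i,j}$. This is a pool, and the attacker runs the committee attack on it. The circuit for $f_z$ contains only the committee's keys and has size at most $n^2$. It has depth $O(\log n)$ if $F$ is in $\mathsf{NC}^1$.

By (1) and Lemma 4.2, it remains to show that the defender cannot distinguish $x\sim P_r$ from $x\sim P_{r^*}$. Both experiments, including the example oracle, can be simulated using $(z,r,r^*)$, the committee's keys, and oracle access to the other $15k$ functions $F_{K_{i,j}}$. Replacing those functions by independent random functions therefore changes each rejection probability negligibly.

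After this replacement, suppose that the challenge's string $y$ occurs in none of the $q=\mathrm{poly}(n)$ oracle examples. This fails with probability at most $q2^{-\lambda}$. The challenge's bits $w_{i,j}$ outside the committee are then uniform and independent of the rest of the defender's view. Inside the committee, $r$ and $r^*$ agree. So the two views have the same distribution. $\square$

## 6 Defendability under the uniform distribution

The committee attack hides its secret in $\mathcal D$. One might hope that defense becomes possible once $\mathcal D$ is simple and known, as happens for decision trees. For circuits, one-way functions already rule this out.

**Theorem 6.1.** *Assume $\mathsf{OWF}$. For every $C>0$ there is a $\beta>0$ such that the following holds with $\varepsilon=n^{-C}$. There is a polynomial-time attacker, using the uniform distribution and circuits of size at most $n$, against which every polynomial-time detection strategy wins with probability less than $\frac12+n^{-\beta}$ for all large $n$. In particular, circuits of size $n$ are not efficiently uniform-defendable.*

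It is essential that the size bound does not depend on $C$. Flipping one entry of a random lookup table is undetectable, but such a table needs size $1/\varepsilon$. We need a much smaller object whose entries can be flipped in the same way.

Below, all parameters are efficiently computable functions of $n$. We write $X\approx_\eta Y$ if no polynomial-time algorithm distinguishes $X$ from $Y$ with advantage more than $\eta+\mathrm{negl}(n)$.

**Definition 6.2.** A polynomially evaluatable family $G_K:\mathcal A\to\{0,1\}$, with $K\in\{0,1\}^\kappa$, is *$\eta$-flippable* if there is a randomized polynomial-time algorithm $K'=\mathrm{Flip}(K,a)$ such that:

- **(F1)** Complementing the first bit of $K$ complements the function $G_K$.
- **(F2)** Always $G_{K'}(a)\ne G_K(a)$. For uniform $(K,a)$, with probability at least $1-\eta$ the two functions agree at all other points.
- **(F3)** For uniform $(K,a)$, we have $(K',a)\approx_\eta(K,a)$.

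We first build a family with short keys but slow evaluation.

**Lemma 6.3.** *Assume $\mathsf{OWF}$. There is a constant $C_0$ such that the following holds. Let $\lambda=\lfloor n^\alpha\rfloor$ for a constant $\alpha>0$, and let $N,J\ge2$ be polynomially bounded powers of two. For large $n$, there is a $(2/J)$-flippable family on $[N]$ with keys of length at most $J\lambda^2$. The map $(K,a)\mapsto G_K(a)$ has efficiently constructible circuits of size at most $(NJ\lambda)^{C_0}$.*

Since keys are uniform strings, the outputs of one family can serve as the key of another. This multiplies the domain sizes, while the evaluation costs only add, up to a factor of the inner key length.

**Lemma 6.4.** *Let $G$ be $\eta$-flippable on $\mathcal A$, and let $H$ be $\eta'$-flippable on $\mathcal B$ with $m$-bit keys. Then the family with keys $(K_1,\dots,K_m)$ given by*
$$(a,b)\mapsto H_{w(a)}(b),\qquad w(a)=\big(G_{K_1}(a),\dots,G_{K_m}(a)\big),$$
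*is $(\eta'+2m\eta)$-flippable on $\mathcal A\times\mathcal B$.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 6.1.* Let $N$ be the largest power of two at most $n^{1/(2C_0)}$, and let $L=\lceil3CC_0\rceil$. Then $N^{-L}\le n^{-C}$ for large $n$. We choose $\lambda$ below.

We construct families $H^{(i)}$ on $[N]^i$ with key lengths $m_i$. The family $H^{(0)}$ has a one-point domain and outputs its one-bit key, so it is $0$-flippable. Given $H^{(i)}$, let $J_i$ be the least power of two that is at least $\lambda m_i$. Take $G$ from Lemma 6.3 with $J=J_i$, and obtain $H^{(i+1)}$ from Lemma 6.4. Each step adds at most $4m_i/J_i\le4/\lambda$ to the error, so $H^{(L)}$ is $(4L/\lambda)$-flippable.

We have $m_{i+1}\le m_iJ_i\lambda^2\le2\lambda^3m_i^2$. Thus every $m_i$ and $J_i$ is bounded by a power of $\lambda$ whose exponent depends only on $L$. With its key hard-wired, $H^{(L)}$ has a circuit of size at most
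$$m_L+\sum_{i<L}m_i(NJ_i\lambda)^{C_0}\le N^{C_0}\lambda^{C_1},$$
where $C_1$ depends only on $L$ and $C_0$. Choosing $\lambda=\lfloor n^{1/(2C_1)}\rfloor$ makes this at most $n$.

The attacker lets $f$ be this circuit with a uniform key, applied to the first $L\log_2N$ input bits. It obtains $f^*$ by flipping the key at the corresponding prefix of $x^*$. By (F2), $f^*$ is $N^{-L}$-valid except with probability $4L/\lambda$. The example oracle can be simulated from the key, so (F3) gives $\rho^*-\rho\le4L/\lambda+\mathrm{negl}(n)$. By (1), the defender wins with probability at most $\frac12+4L/\lambda+\mathrm{negl}(n)$, and we may take $\beta=1/(4C_1)$.

For the last assertion, given the polynomial $p$ in Definition 3.1, take $\delta=1/4$ and choose $C$ with $n^{-C}<1/p(n,4)$ for large $n$. $\square$

## 7 Discussion

### 7.1 Remaining gaps

The learner in Theorem 4.1 takes advice even when the defender does not. This advice is essentially a list of solved learning problems, and we do not know how to find it efficiently. We have not removed the advice from Theorem 4.4 either.

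**Question 7.1.** If polynomial size circuits are efficiently defendable, are they efficiently PAC learnable without advice?

Theorems 5.1 and 6.1 each imply the statement of Theorem 5.5 of [CHLX25] without $\mathsf{iO}$. However, the proof of that theorem achieves a uniform distribution, exponentially small $\varepsilon$ and negligible advantage all at once. We obtain the last two in Theorem 5.1 and the first in Theorem 6.1.

**Question 7.2.** Can all three be achieved together from $\mathsf{OWF}$ alone?

### 7.2 Implications for mechanistic defenses

Motivated by deceptive alignment, [CHLX25] propose defenses that inspect how a model computes its output. The committee attack limits this approach without obscuring any computation. The defender sees every component of the model, and the votes on the trigger are distributed exactly as they are on a clean input. The backdoor lies in which components were selected.

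A defender who knew the whole pool could recover the consensus and detect the trigger. This supports the suggestion in [CHLX25] that defenders be told how a model was produced. It also indicates that such information may need to include the alternatives that were discarded.

## 8 Conclusion

For classes closed under majority, and up to polynomial advice, efficient backdoor defense is possible exactly when efficient learning is. Obfuscation is not needed to defeat a defender. One-way functions suffice for circuits, even under the uniform distribution, and standard assumptions suffice in logarithmic depth.

## A Proof of Lemma 4.3

**The advice.** Fix $\ell$. We may assume that a task exists, since otherwise every function in $\mathcal F_\ell$ is constant. Let $\mathcal T$ be the finite set of $q$-sample testers of size at most $S$.

By hypothesis, the convex hull of the vectors $(\operatorname{adv}(T,t))_{T\in\mathcal T}$ is disjoint from the open convex set $\{v:v_T<\gamma\text{ for all }T\}$. A separating hyperplane has a nonnegative normal vector. Normalizing it gives a distribution $\nu$ over $\mathcal T$ with $\mathbb E_{T\sim\nu}\operatorname{adv}(T,t)\ge\gamma$ for every task $t$.

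Each tester reads $I=(2q+1)\ell$ bits. Draw $O(I/\gamma^2)$ testers from $\nu$. By Hoeffding's inequality and a union bound over the $2^I$ inputs, some such list has average output within $\gamma/4$ of that of $\nu$ on every input. Its average advantage is then at least $\gamma/2$ on every task. This list is the advice.

**Weak learning.** Let $c\in\mathcal F_\ell$ be the target and $Q$ the input distribution, and put $\pi=\mathbb P_{y\sim Q}(c(y)=1)$. If $|\pi-\frac12|\ge\gamma/8$, a constant hypothesis has accuracy at least $\frac12+\gamma/8$.

Otherwise, let $Q_v$ be $Q$ conditioned on the label $v$. Both labels have probability at least $3/8$, so we can sample each $Q_v$ by rejection. Choose a random tester from the list and fix its sample inputs to fresh samples, obtaining a hypothesis. Its expected accuracy under $\frac12(Q_0+Q_1)$ is at least $\frac12+\gamma/4$. This mixture is within total variation distance $\gamma/8$ of $Q$, so its expected accuracy under $Q$ is at least $\frac12+\gamma/8$. Hence its accuracy is at least $\frac12+\gamma/16$ with probability at least $\gamma/8$.

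The weak learner tries to generate $O(\gamma^{-1}\log(1/\delta'))$ such hypotheses, with a polynomial cutoff on rejection sampling. It adds the two constant hypotheses and returns whichever does best on a fresh sample. For every $c$ and $Q$, it achieves accuracy $\frac12+\gamma/32$ with probability $1-\delta'$, in time $\mathrm{poly}(\ell,\log(1/\delta'))$.

**Boosting.** Given such a weak learner and $M$ labeled points, boosting by majority [Fre95] finds, in polynomial time and with high probability, a majority of $O(\gamma^{-2}\log(2M))$ weak hypotheses that is correct on all $M$ points. Apply this to the distinct points of a sample from $Q$. Since $M\le2^\ell$, the result is a consistent circuit of size $\mathrm{poly}(\ell)$, whatever the sample size. By Occam's razor [BEHW87], a sample of size $O\big((\mathrm{poly}(\ell)+\log(1/\tilde\delta))/\tilde\varepsilon\big)$ then gives error at most $\tilde\varepsilon$ with probability at least $1-\tilde\delta$. $\square$

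## B Proof of Theorem 4.4

**The class.** Let $F_K:\{0,1\}^n\to\{0,1\}$ be a pseudorandom function with $n$-bit keys, and let $\Gamma:\{0,1\}^n\to\{0,1\}^{3n}$ be a pseudorandom generator. By counting, some $\sigma\in\{0,1\}^{3n}$ is not of the form $\Gamma(s)\oplus\Gamma(s')$. Following Naor [Nao91], put
$$\mathrm{Com}(K;s_1,\dots,s_n)=\big(\Gamma(s_i)\oplus K_i\sigma\big)_{i\le n}.$$
This string determines $K$, yet for uniform $s$ it is pseudorandom even given $K$. Our class consists of the functions
$$f_{K,s}(x)=F_K(x)\oplus h\big(\mathrm{Com}(K;s),x\big),$$
with representations of length $R=n+n^2$. Note that the commitment determines the function. The advice consists of $\sigma$ and the Boolean function $h$, which we now choose.

Let $t=2R+n+1$. Following [HY15], call functions $f_0,\dots,f_t$ and points $x_1,\dots,x_t$ a *star* if, for $1\le i,j\le t$, we have $f_i(x_j)\ne f_0(x_j)$ exactly when $i=j$. In a star the points are distinct. The functions are also distinct, and therefore so are their commitments.

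Draw $h$ from an efficiently evaluatable $t(t+1)$-wise independent family. For fixed representations with distinct commitments and fixed distinct points, the values $f_i(x_j)$ are independent uniform bits. They form a star with probability $2^{-t^2}$. There are at most $2^{R(t+1)+nt}<2^{t^2}$ such choices, so we can fix an $h$ for which there is no star.

**Defendability.** Fix any $f$ in the class and any $\mathcal D$. Let $V$ be the set of triggers $x$ that admit an $\varepsilon$-valid backdoored function, and choose such a function $g_x$ for each. Suppose $v=\mathcal D(V)>0$, and draw $x_1,\dots,x_t$ independently from $\mathcal D$ conditioned on $V$.

For $i\ne j$, the event $g_{x_i}(x_j)\ne f(x_j)$ has probability at most $\varepsilon/v$. At least one of these events must occur, or we would have a star. Hence $v\le t^2\varepsilon$. The strategy that always accepts thus loses with probability at most $t^2\varepsilon/2$, so the class is efficiently defendable.

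**Hardness of learning.** Take $K$, $s$ and the input distribution to be uniform. A learner would let us predict $F_K$ at a fresh uniform point with probability at least $3/4$, given random examples of $F_K$ and the string $\mathrm{Com}(K;s)$. Replace the commitment by a uniform string, and then replace $F_K$ by a random function. Each step changes the success probability negligibly. The final success probability is at most $\frac12+\mathrm{negl}(n)$, a contradiction. $\square$

## C Proofs of Lemmas 6.3 and 6.4

*Proof of Lemma 6.3.* Let $M=NJ^2=2^d$. As in [GGM86], a length-doubling pseudorandom generator expands a seed $s\in\{0,1\}^\lambda$ into a binary tree of seeds of depth $d$. For a leaf $p\in\{0,1\}^d$, let $\mathrm{bin}(s,p)\in[N]$ be given by the first $\log_2N$ bits of its seed. Let $\mathrm{co}(s,p)\in\{0,1\}^{d\lambda}$ list the seeds of the siblings of the nodes on the path to $p$. Any string of length $d\lambda$, read as such a list, determines a seed at every leaf other than $p$.

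We use two standard facts, for uniform $s$ and $p$.

- **(G1)** The $M$ leaf seeds are jointly pseudorandom. This follows by a hybrid argument over the polynomially many internal nodes.
- **(G2)** The triple $(p,\mathrm{co}(s,p),\mathrm{bin}(s,p))$ is pseudorandom. This follows by a hybrid argument along the path to $p$.

As in [BGIK22], we treat leaves as balls in bins and remove a ball by puncturing. To make flipped keys resemble fresh ones, we let a fresh key already have a random number of punctures.

**The family.** A key consists of a bit $\sigma$, a counter $j\in\{0,\dots,J-1\}$, and $J$ slots $(p_i,y_i)\in\{0,1\}^d\times\{0,1\}^{d\lambda}$, indexed by $1\le i\le J$.

- A slot $i\le j$ contributes the $M-1$ leaves other than $p_i$, obtained by reading $y_i$ as a list of sibling seeds.
- A slot $i>j$ contributes all $M$ leaves of the tree whose root seed is the first $\lambda$ bits of $y_i$.

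Let $G_K(a)$ be $\sigma$ plus the number of contributed leaves in bin $a$, modulo $2$. Then (F1) holds. The key length is $1+\log_2J+Jd(\lambda+1)$, which is at most $J\lambda^2$ for large $n$ because $d=O(\log n)$. Evaluation takes time bounded by a fixed polynomial in $NJ\lambda$, which gives $C_0$.

To flip at $a$, let $s$ be the root seed of slot $j+1$, and let $Z$ be the number of its leaves in bin $a$. If $j=J-1$ or $Z=0$, complement $\sigma$. Otherwise choose one of these $Z$ leaves $p$ uniformly, overwrite slot $j+1$ with $(p,\mathrm{co}(s,p))$, and increment the counter. This removes exactly one leaf, which lies in bin $a$.

**Proof of (F2).** For uniform $(s,a)$ we have $\mathbb EZ=M/N=J^2$. By (G1),
$$\mathbb EZ^2=\frac1N\sum_{p,p'}\mathbb P\big(\mathrm{bin}(s,p)=\mathrm{bin}(s,p')\big)\le J^2+J^4+\mathrm{negl}(n).$$
So $\operatorname{Var}Z\le2J^2$ for large $n$, and Chebyshev's inequality gives $\mathbb P(Z=0)\le2/J^2\le1/J$. Flipping always changes the value at $a$. It changes other values only if $j=J-1$ or $Z=0$, which has probability at most $2/J$.

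**Proof of (F3).** Compare two laws for $(s,a,p)$. In the first, $(s,a)$ is uniform and $p$ is a uniform leaf in bin $a$, or a failure symbol if $Z=0$. In the second, $(s,p)$ is uniform and $a=\mathrm{bin}(s,p)$.

The second law of $(s,a)$ has density $Z/J^2$ with respect to the first, and the conditional laws of $p$ agree when $Z>0$. The total variation distance is therefore
$$\tfrac12\,\mathbb E\left|Z/J^2-1\right|\le\frac{\sqrt{\operatorname{Var}Z}}{2J^2}\le\frac1J.$$
By (G2), under the first law $(p,\mathrm{co}(s,p),a)\approx_{1/J}U$, where $U$ is uniform.

Condition on $j<J-1$, and replace the new contents of slot $j+1$, together with $a$, by $U$. This costs at most $1/J+\mathrm{negl}(n)$. The result is a uniform pair $(K,a)$ conditioned on its counter being nonzero. The two excluded events, $j=J-1$ before flipping and a zero counter in a uniform key, both have probability $1/J$. They thus contribute at most a further $1/J$ to the advantage, for a total of $2/J+\mathrm{negl}(n)$. $\square$

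*Proof of Lemma 6.4.* Complementing the first bit of $K_1$ complements the first bit of every $w(a)$, so (F1) holds.

To flip at $(a,b)$, compute $w=w(a)$ and $w'=\mathrm{Flip}_H(w,b)$. Replace $K_i$ by $\mathrm{Flip}_G(K_i,a)$ for each $i$ with $w_i'\ne w_i$. The inner key at $a$ becomes $w'$, so the value at $(a,b)$ always changes.

By (F1) for $G$, the string $w$ is uniform and independent of $(a,b)$. Hence a value at $(a,b')$ with $b'\ne b$ changes with probability at most $\eta'$. For the other values, imagine running $\mathrm{Flip}_G(K_i,a)$ for every $i$, whether or not the result is used. Except with probability $m\eta$, none of these flips affects a point $a'\ne a$. This proves (F2).

For (F3), let $U_{a,v}$ be the uniform distribution on keys $K$ with $G_K(a)=v$. By (F1), these are half of all keys, and $U_{a,v}$ is efficiently samplable. For $0\le h\le m$, define a hybrid $Y_h$ as follows. Draw $a,b,w$ uniformly, let $w'=\mathrm{Flip}_H(w,b)$, and output $(a,b)$ with independently generated keys
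$$K_i'\sim\begin{cases}U_{a,w_i'}&\text{if }i\le h\text{ or }w_i'=w_i,\\ \mathrm{Flip}_G(U_{a,w_i},a)&\text{otherwise.}\end{cases}$$
Then $Y_0$ is the law of a flipped key together with its point. The hybrid $Y_m$ is an efficient randomized function of $(w',b)$, and applying the same function to $(w,b)$ gives a uniform key and point. So $Y_m$ is indistinguishable from uniform up to advantage $\eta'$.

It remains to show that $Y_0\approx_{2m\eta}Y_m$. Given a distinguisher for these, we build one for (F3) of $G$. On input $(K^\circ,a)$, draw a uniform $h\in[m]$, and draw $b,w,w'$ as above. If $w_h'=w_h$ or $G_{K^\circ}(a)\ne w_h'$, output $0$. Otherwise set $K_h'=K^\circ$, generate the other keys as in $Y_h$, and run the given distinguisher.

Whether $K^\circ$ is flipped or uniform, $G_{K^\circ}(a)$ is a uniform bit independent of $(a,h,b,w,w')$. Suppose $w_h'\ne w_h$, and condition on this bit being $w_h'$. Then $K^\circ$ has law $\mathrm{Flip}_G(U_{a,w_h},a)$ in the flipped case and $U_{a,w_h'}$ in the uniform case, matching $Y_{h-1}$ and $Y_h$ respectively. If instead $w_h'=w_h$, those two hybrids coincide.

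Averaging over $h$, the new advantage is exactly $1/(2m)$ times the advantage between $Y_0$ and $Y_m$. The latter is therefore at most $2m\eta+\mathrm{negl}(n)$. $\square$
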